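# HOW OFTEN DO ROBUST AND LEAST SQUARES ESTIMATORS SELECT THE SAME BREAK POINT?

Claude

*Autonomous unpublished manuscript*

This paper asks how often two M-estimators of a structural break point, computed from one sample with different convex losses, return the same date. The setting is a linear regression with one break, i.i.d. regressors independent of i.i.d. errors, and a small shift of size $\delta\ge n^{-\nu}$, where $\nu<1/2$. Regressors and scores have finite moments of all orders, and the scores satisfy mild growth and identification conditions. If the two scores have correlation $r<1$, the probability that the dates differ by at most $d\le\delta^{-2}$ observations is of exact order $((1+d)\delta^2)^\kappa$, where $\kappa=\arccos r/(\pi-\arccos r)$. For least squares and the usual Huber estimator under normal errors, $\kappa\approx0.077$. Under an additional continuity condition, we obtain the asymptotic constant for exact agreement and the limiting distribution of the common date. Agreement does not improve the rate of convergence.

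## 1. INTRODUCTION

The date of a structural break can be estimated with many loss functions, and each estimator taken alone is well understood. Hinkley (1970) and Yao (1987) treat maximum likelihood, Bai (1994, 1997) least squares (LS), and Bai (1995) least absolute deviations (LAD). Fiteni (2002) treats M-estimators with a convex loss and a bounded score in regressions with weakly dependent data. For a shift of small size $\delta$, she finds that the dating error is of order $\delta^{-2}$ observations and that the loss affects the limiting distribution only through a scale factor. Comparisons between losses, in her simulations and in the later work of Mukherjee, Banerjee, and Ritov (2021) on threshold models, concern marginal distributions.

A researcher who applies LS and a robust method to the same sample faces a different question. Should the two dates be expected to coincide, and what is learned when they do? This question does not seem to have been studied. Weak convergence cannot supply the order of the probability, because a single observation is invisible on the scale $\delta^{-2}$.

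We answer the question for i.i.d. observations, under the conditions of Section 2. If $r<1$ is the correlation between the two scores, the estimated dates satisfy

$$\Pr(\hat k_1=\hat k_2)\asymp\delta^{2\kappa},\qquad \kappa=\frac{\arccos r}{\pi-\arccos r},$$

where $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity. The exponent does not depend on the regressors, and it can be very small. For LS and the Huber estimator with 95% efficiency under normal errors, the probability is approximately of order $\delta^{0.155}$, although each estimator is spread over some $\delta^{-2}$ dates. Given agreement, however, the common date is the true one with probability only of order $\delta^2$.

The closest earlier result is due to Cator (2012), who shows that two imperfectly correlated Brownian motions never have a local maximum at the same time. He observes that such a time would be a two-sided cone point of planar Brownian motion, and we use the same geometric idea. The power $\kappa$ is the one that appears in covering estimates for cone points (Evans, 1985; Le Gall, 1992). Those results concern continuous paths and give no agreement probability for estimators.

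Our second source is the theory of centered random walks in cones of Denisov and Wachtel (2015, 2019), from which we take the use of a shifted harmonic function as an approximate martingale. The walks needed here form a triangular array, their drift changes sign, and coefficient estimation makes the boundary of the cone move. We therefore prove the required estimates directly.

Section 2 sets out the model. Section 3 contains the results, and Section 4 evaluates the exponent for common pairs of losses. Proofs are in the Appendix.

## 2. THE MODEL AND ASSUMPTIONS

Consider

$$Y_t=X_t'\beta_{10}I(t\le k_0)+X_t'\beta_{20}I(t>k_0)+U_t,\qquad t=1,\dots,n,\tag{1}$$

where $X_t\in\mathbb R^q$ and $k_0=[n\tau_0]$. Write the shift as $\lambda=\beta_{10}-\beta_{20}=\delta\ell$, with $\ell$ a fixed unit vector. For $i=1,2$, let $(\hat\beta_{1i},\hat\beta_{2i},\hat k_i)$ be any measurable minimizer of

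$$\sum_{t\le k}\rho_i(Y_t-X_t'\beta_1)+\sum_{t>k}\rho_i(Y_t-X_t'\beta_2)\tag{2}$$

over $\beta_1,\beta_2\in\Theta_i$ and integers $k$ with $k/n\in\Pi$. This is the estimator of Fiteni (2002) with a fixed scale.¹ Each loss estimates its own coefficients, and ties may be resolved arbitrarily.

**A1. Assumptions on the Losses.** Each $\rho_i:\mathbb R\to\mathbb R$ is convex, and its right derivative satisfies $|\psi_i(x)-\psi_i(y)|\le C(1+|x-y|)$.

**A2. Model Assumptions.**

- A2.1. The pairs $(X_t,U_t)$ are i.i.d. with a fixed law, $X_t$ is independent of $U_t$, and $E[X_tX_t']$ is nonsingular.
- A2.2. $\|X_t\|$, $\psi_1(U_t)$, and $\psi_2(U_t)$ have finite moments of all orders.
- A2.3. The function $x\mapsto E\psi_i(U_t+x)$ vanishes at zero and has a derivative $a_i>0$ there.
- A2.4. $\psi_1(U_t)$ and $\psi_2(U_t)$ have positive variances and correlation $r<1$.

**A3. Assumptions on the Parameters.** The sets $\Theta_1,\Theta_2$ are fixed and compact, and each contains $\beta_{10}$ and $\beta_{20}$. The set $\Pi\subset(0,1)$ is a closed interval with $\tau_0$ in its interior. Finally, $\delta\ge n^{-\nu}$ for a fixed $\nu\in(0,1/2)$.

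**Remark 1.** A1 covers the LS, LAD, Huber, and quantile losses without smoothing. When both scores are bounded, A2.2 places no restriction on the tails of $U_t$.

**Remark 2.** With asymmetric errors, different losses may identify different intercepts, so that $E\psi_i(U_t-\alpha_i)=0$ for some $\alpha_i\ne0$. If the model has an intercept, replacing $\rho_i$ by $\rho_i(\cdot-\alpha_i)$ and translating $\Theta_i$ leaves $\hat k_i$ unchanged. The assumptions then apply to the recentered losses.

Define

$$\theta=\pi-\arccos r,\qquad p=\pi/\theta,\qquad \kappa=p-1.\tag{3}$$

**PROPOSITION 1.** *Under A1 and A2, the scores $\psi_1(U_t)$ and $\psi_2(U_t)$ are both positive with positive probability, and both negative with positive probability. Moreover, $r>0$, so that $1<p<2$ and $0<\kappa<1$.*

## 3. ASYMPTOTIC PROPERTIES

The first result covers every distance between the two dates, from zero up to the scale of the estimation error.

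**THEOREM 1.** *Under A1–A3, there exist $c,C,\delta_0>0$ such that the following hold for all $n$ and $\delta$ with $n^{-\nu}\le\delta\le\delta_0$.*

*(i) For every integer $0\le d\le\delta^{-2}$,*

$$c\big((1+d)\delta^2\big)^\kappa\le\Pr(|\hat k_1-\hat k_2|\le d)\le C\big((1+d)\delta^2\big)^\kappa.$$

*(ii) For every integer $|j|\le\delta^{-2}$,*

$$c\delta^2\le\Pr(\hat k_1=k_0+j\mid\hat k_1=\hat k_2)\le C\delta^2.$$

The exponent has a geometric explanation. As functions of $k$, the two criteria behave like a planar random walk. A date minimizes both when the walk, viewed from that date, stays in a quadrant in both directions of time. Standardizing the covariance turns the quadrant into a wedge of angle $\theta$. Staying in the wedge has probability of order $\delta^p$ in each direction, and there are about $\delta^{-2}$ candidate dates, which gives $\delta^{2p-2}$.

To state the exact asymptotics, put

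$$Z_t=X_t'\ell,\qquad \sigma_i^2=E[Z_t^2\psi_i(U_t)^2],\qquad \mu_i=a_iE[Z_t^2]/(2\sigma_i).$$

Choose unit vectors $e_1,e_2\in\mathbb R^2$ with $e_1'e_2=r$, and define $\mu,\eta_t\in\mathbb R^2$ by

$$e_i'\mu=\mu_i,\qquad e_i'\eta_t=Z_t\psi_i(U_t)/\sigma_i.$$

Then $\eta_t$ has mean zero and identity covariance. The wedge is $K=\{x:e_1'x\ge0,\ e_2'x\ge0\}$. With the polar angle $\phi_x\in[0,\theta]$ measured from one of its sides, let

$$u(x)=\|x\|^p\sin(p\phi_x).$$

This function is harmonic in $K$ and vanishes on its boundary. For a standard planar Brownian motion $W$, $v\ge0$, and $y\in K$, let

$$h_v(y)=\Pr\{y+W(s)+(|s-v|-v)\mu\in K\text{ for all }s\ge0\}.$$

Set $g(0)=2^{2-p}u(\mu)/\Gamma(p)$ and

$$g(v)=\frac{2^{1-p}}{\pi\Gamma(p)}\,v^{-p-1}\int_Ku(z)h_0(z)\exp\Big(-\frac{\|z+v\mu\|^2}{2v}\Big)dz,\qquad v>0.\tag{4}$$

Finally, with $\Sigma_t=\eta_1+\dots+\eta_t$ and $N$ running through powers of two, let

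$$V_\pm=\lim_{N\to\infty}E[u(\pm\Sigma_N);\ \pm\Sigma_t\in K\text{ for all }t\le N].\tag{5}$$

**A4.** The distribution of $Z_t\psi_i(U_t)$ has no atoms, for $i=1,2$.

This holds if $Z_t$ has no atoms and $\psi_i(U_t)\ne0$ almost surely. It also holds if $Z_t\ne0$ almost surely, $U_t$ has no atoms, and $\psi_i$ is strictly increasing. It fails for a pure intercept shift estimated by LAD, a case that Theorem 1 still covers.

**THEOREM 2.** *Assume A1–A4, and let $n\to\infty$ with $\delta=\delta_n\to0$. The limits (5) exist and are positive and finite, and the following hold.*

*(i) The probability of agreement satisfies*

$$\delta^{-2\kappa}\Pr(\hat k_1=\hat k_2)\to2V_+V_-\,g(0)\int_0^\infty g(v)\,dv\in(0,\infty).$$

*(ii) Conditionally on $\hat k_1=\hat k_2$, the error $\delta^2(\hat k_1-k_0)$ converges in distribution to the symmetric unimodal law with density $g(|v|)/(2\int_0^\infty g)$.*

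*(iii) The tail of this law satisfies*

$$-\lim_{v\to\infty}\frac{\log g(v)}{v}=\max_{\substack{w_1,w_2\ge0\\ w_1+w_2=1}}\frac{(w_1\mu_1+w_2\mu_2)^2}{2(w_1^2+2rw_1w_2+w_2^2)}.$$

For comparison, the usual limit for estimator $i$ alone is

$$v_i=\arg\min_{v\in\mathbb R}\{e_i'W(v)+\mu_i|v|\},\tag{6}$$

where $W$ is now two-sided. Its density decays at the exponential rate $\mu_i^2/2$ (Yao, 1987). Thus agreement leaves the rate $\delta^{-2}$ unchanged, but gives the error the tail exponent of the best combined loss $w_1\rho_1/\sigma_1+w_2\rho_2/\sigma_2$.

The proof of Theorem 1 also describes the difference of the limits (6).

**COROLLARY 1.** *For any $r\in(0,1)$ and $\mu_1,\mu_2>0$, we have $\Pr(|v_1-v_2|\le x)\asymp x^\kappa$ for $0<x\le1$.*

In particular, this difference cannot have a bounded density near zero, unlike the Gaussian difference on which a Hausman comparison of regular estimators rests.²

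## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (3), with the Huber constant equal to 1.345. No simulation is involved. Under the conditions of Theorem 2, the last column is the limiting factor by which the probability of agreement is multiplied when the shift is divided by ten.

**Table 1.** Agreement exponents

| Losses | Errors | $r$ | $\kappa$ | $10^{-2\kappa}$ |
|---|---|---|---|---|
| LS, Huber | Normal | 0.975 | 0.077 | 0.70 |
| Huber, LAD | Normal | 0.849 | 0.216 | 0.37 |
| LS, LAD | Normal | $\sqrt{2/\pi}$ | 0.259 | 0.30 |
| LS, LAD | Double exponential | $1/\sqrt2$ | $1/3$ | 0.22 |
| Median, upper quartile | Any satisfying A2 | $1/\sqrt3$ | 0.437 | 0.13 |
| Lower and upper quartiles | Any satisfying A2 | $1/3$ | 0.644 | 0.05 |

In the first row, dividing the shift by ten makes both dating errors a hundred times larger, yet lowers the probability of an identical date by only 30%. The last two rows use Remark 2. For quantile levels $s<s'$ one has $r^2=s(1-s')/(s'(1-s))$, so their exponents are distribution free.

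## NOTES

1. Tuning constants are nonrandom throughout. An estimated scale is not covered.

2. Corollary 1 concerns only Brownian motion, so it applies whenever a pair of estimators has the joint limit (6), with or without serial dependence. Theorems 1 and 2 are proved only for independent observations.

## APPENDIX

Positive constants $c,C$ may change from line to line. We take $\delta$ sufficiently small, which by A3 forces $n$ to be large. Time is counted from $k_0$, the sequence $(X_t,U_t)$ is extended to $t\in\mathbb Z$, and $\hat\jmath_i=\hat k_i-k_0$. Lemmas 1–6 are stated and proved at the end.

Let $e$ satisfy $e_1'e=e_2'e=1$, and put $\Delta(x)=\min_i e_i'x$. Then $K+K\subset K$, and $u(x)\asymp\|x\|^{p-1}\Delta(x)$ on $K$. Define $D_{it}$ and $\xi_t^\pm\in\mathbb R^2$ by

$$D_{it}(b)=\rho_i(U_t-X_t'b)-\rho_i(U_t),\qquad e_i'\xi_t^\pm=D_{it}(\pm\lambda)/(\delta\sigma_i).$$

Let $S_0=0$, $S_t-S_{t-1}=\xi_t^+$ for $t\ge1$, and $S_{t-1}-S_t=\xi_t^-$ for $t\le0$. Thus $e_i'S_j$ is the centered and rescaled criterion (2) at the true coefficients. Put

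$$\gamma=\tfrac14(\tfrac12-\nu),\qquad G(t)=\delta^\gamma(\sqrt t+\delta t),$$

$$J_i=\{j\in\mathbb Z:\ e_i'(S_l-S_j)\ge-G(|l-j|)\text{ for all }l\in\mathbb Z\}.$$

The function $G$ is increasing and subadditive. By Lemma 2, the event $\Omega_n=\{\hat\jmath_1\in J_1,\ \hat\jmath_2\in J_2\}$ satisfies

$$\Pr(\Omega_n^c)\le Cn^{-2}=o(\delta^{2p}).\tag{A.1}$$

For an integer $j\ge0$, a *walk of order $j$* is a process $Q_t=x+\zeta_1+\dots+\zeta_t$, with $x\in K$ and independent increments of means $m_t$, such that

$$E\|\zeta_t\|^4\le C,\qquad\|\operatorname{var}\zeta_t-I\|\le C\delta^{1/2},\qquad\|m_t\pm\delta\mu\|\le\delta\,\omega(\delta)+C\delta^\gamma t^{-1/2}.$$

The sign is $+$ for $t\le j$ and $-$ for $t>j$. Here $C$ and the function $\omega(\delta)\to0$ are fixed, and all bounds below are uniform over such walks. After $N$ steps, the remaining increments are those of a walk of order $(j-N)^+$. Write $T=\inf\{t:Q_t\notin K\}$, and indicate the starting point by a subscript.

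By Lemma 1, for $j\in\mathbb Z$ and $|a|\le2$, each of the processes

$$t\mapsto x+S_{j\pm t}-S_j+aG(t)e\tag{A.2}$$

is such a walk. Its order is $|j|$ if the index initially moves toward zero, and 0 otherwise.

**Proof of Theorem 1.** *Exact agreement.* Define

$$\mathcal E_j^+=\{j\in J_1\cap J_2\},\qquad\mathcal E_j^-=\{S_l-S_j-2G(|l-j|)e\in K\text{ for all }l\}.$$

On $\mathcal E_j^-$ we have $J_1=J_2=\{j\}$, so these events are disjoint. For every $\mathcal J\subset\mathbb Z$, (A.1) gives

$$\sum_{j\in\mathcal J}\Pr(\mathcal E_j^-)-Cn^{-2}\le\Pr(\hat\jmath_1=\hat\jmath_2\in\mathcal J)\le\sum_{j\in\mathcal J}\Pr(\mathcal E_j^+)+Cn^{-2}.\tag{A.3}$$

Each $\mathcal E_j^\pm$ says that two independent walks (A.2), started at zero and of orders 0 and $|j|$, never leave $K$. Lemma 6(i) yields

$$\Pr(\mathcal E_j^\pm)\le C\delta^{2p}(1+\delta^2|j|)^{-2}.\tag{A.4}$$

By Proposition 1, each of $\eta_t$ and $-\eta_t$ lies in the interior of $K$ with positive probability. By Lemma 1, each increment of (A.2) therefore lies in $ce+K$ with probability at least $c$. Hence, with probability bounded below, the walk reaches $A_0e+K$ in a fixed number of steps without leaving $K$, where $A_0$ is the constant of Lemma 6(ii). That lemma gives

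$$\Pr(\mathcal E_j^-)\ge c\delta^{2p},\qquad|j|\le\delta^{-2}.\tag{A.5}$$

Equations (A.3)–(A.5) prove (ii), the case $d=0$ of (i), and consequently the lower bound in (i) for $d$ below any fixed $d_0$.

*Upper bound in (i).* Put $w=d+1$. If $|\hat\jmath_1-\hat\jmath_2|\le d$, both dates lie in a block $[j^-,j^+]=[lw,(l+2)w]$ for some $l\in\mathbb Z$. Let $O$ be the maximum of $\|S_j-S_{j'}\|$ over this block. On $\Omega_n$, for both $i$ and all $t\ge0$,

$$e_i'(S_{j^\pm\pm t}-S_{j^\pm})\ge-O-G(2w)-G(t).$$

Thus the two walks (A.2) leading away from the block, with $a=1$ and $x=(O+G(2w))e$, never leave $K$. Their increments are independent of each other and of $x$. One has order at least $(|l|-2)^+w$.

Since $w\le2\delta^{-2}$, Doob's inequality shows that $y=\delta(1+\|x\|)$ satisfies $Ey^4\le C(\delta^2w)^2$. Conditioning on $x$ and applying Lemma 6(i), we bound the sum over blocks by

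$$C\sum_l E(y^p+y^2)^2\,\big(1+\delta^2w(|l|-2)^+\big)^{-2}\le C(\delta^2w)^{p-1}.$$

Adding (A.1) proves the upper bound.

*Lower bound in (i) for $d\ge d_0$.* Put $w=\lfloor d/2\rfloor$. Consider the blocks $[j^-,j^+]=[2lw,2(l+1)w]$ for $0\le l\le(2\delta^2w)^{-1}$, and denote the midpoint by $j^0$. For a given block, require that

- both $S_{j^\pm}-S_{j^0}$ belong to $2\sqrt w\,e+K$;
- the two walks (A.2) leading away from the block, with $x=\sqrt w\,e$ and $a=-1$, never leave $K$.

If $d_0$ is large, the first requirement has probability at least $c$ by the central limit theorem, because the means are $O(\delta w)=O(\sqrt w)$. The second is independent of the first and has probability at least $c(\delta^2w)^p$ by Lemma 6(ii). Together they imply, for all $t\ge0$,

$$e_i'(S_{j^\pm\pm t}-S_{j^0})\ge\sqrt w+G(t)>G(w+t),$$

because $G(w)<\sqrt w$. Hence $J_1\cup J_2\subset(j^-,j^+)$. By (A.1), both estimates lie in this open block with probability at least $c(\delta^2w)^p$. The open blocks are disjoint, and there are at least $(2\delta^2w)^{-1}$ of them. Summation completes the proof. ∎

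**Proof of Theorem 2.** Lemma 6(iii) shows that the limits (5) exist and are finite. Fix $v\ne0$ and let $j=\lfloor v\delta^{-2}\rfloor$. By Lemma 1, the initial increments of one walk defining $\mathcal E_j^\pm$ converge in law to $\eta_1$, and those of the other to $-\eta_1$. Lemma 6(iii) gives

$$\delta^{-2p}\Pr(\mathcal E_j^\pm)\to V_+V_-\,g(0)g(|v|).$$

By (A.5), $V_+V_->0$. Write the sums in (A.3) as $\delta^{-2}$ times integrals in $v$, and use (A.4) for dominated convergence. Taking $\mathcal J=\mathbb Z$ proves (i), and taking half-lines proves (ii). Unimodality follows from Lemma 5(ii).

For (iii), rescaling $z$ in (4) gives

$$g(v)=Cv\int_Ku(z)h_0(vz)e^{-v\|z+\mu\|^2/2}\,dz.$$

In the interior of $K$, $u$ is positive and $h_0(vz)$ increases to one. Laplace's method therefore gives the exponential rate $\frac12\min_{z\in K}\|z+\mu\|^2$, as for the exit times studied by Garbit and Raschel (2014). The distance from $-\mu$ to $K$ is the maximum of $w'\mu$ over unit vectors $w$ in the dual cone. That cone is generated by $e_1$ and $e_2$, which gives the stated formula. ∎

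**Proof of Corollary 1.** Take $S_j=\delta^{-1}W(\delta^2j)+\delta|j|\mu$, and let $\hat\jmath_i$ minimize $e_i'S_j$. The increments satisfy (A.7) below with standard normal $\eta_t$, and $\hat\jmath_i\in J_i$ always. The proof of Theorem 1(i) thus applies. Also $\delta^2\hat\jmath_i\to v_i$ almost surely, because the process in (6) is continuous, tends to infinity, and has a unique minimizer. Take $d=\lfloor x\delta^{-2}\rfloor$ and let $\delta\to0$. The portmanteau theorem gives $\Pr(|v_1-v_2|\le x)\ge cx^\kappa$ and $\Pr(|v_1-v_2|<x)\le Cx^\kappa$ for all $x\in(0,1]$, which suffices. ∎

### Lemmas

**LEMMA 1.** *Let $\bar D_i(b)=ED_{it}(b)$, and let $\mathcal B$ be a fixed ball containing both sets $\Theta_i-\Theta_i$. There are i.i.d. variables $L_t$ with all moments finite such that, for $b,b'\in\mathcal B$,*

$$\begin{gathered}|D_{it}(b)-D_{it}(b')|\le L_t\|b-b'\|,\qquad\bar D_i(b)\ge c\|b\|^2,\\ |\bar D_i(b)-\bar D_i(b')|\le C(\|b\|+\|b'\|)\|b-b'\|.\end{gathered}\tag{A.6}$$

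*Every moment of $\xi_t^\pm$ is bounded uniformly in $\delta$, and*

$$E\xi_t^\pm=\delta(\mu+o(1)),\qquad E\|\xi_t^\pm\pm\eta_t\|^2\le C\delta.\tag{A.7}$$

**Proof.** Drop $i$. We have

$$D_t(b)=-X_t'b\int_0^1\psi(U_t-sX_t'b)\,ds.$$

By A1 we may take $L_t=C\|X_t\|(1+\|X_t\|+|\psi(U_t)|)$, summed over the two losses. This also bounds the moments of $\xi_t^\pm$.

Next, $\bar D(b)=ER(X_t'b)$, where $R(x)=-\int_0^xE\psi(U_t-y)\,dy$. By A1 and A2.3, $|E\psi(U_t-y)|\le C|y|$ for all $y$, and $R(x)\sim ax^2/2$ at zero. Convexity gives $R(x)\ge c\min(x^2,|x|)$. The remaining bounds in (A.6) follow, using the nonsingularity of $E[X_tX_t']$ and compactness of the unit sphere for the lower bound. Dominated convergence gives the mean in (A.7).

Because $\psi$ is monotone,

$$E|\psi(U_t)-\psi(U_t-x)|^2\le C(1+|x|)\,|E\psi(U_t-x)|\le C(1+|x|)|x|.$$

Apply this conditionally on $X_t$ in the integral formula for $D_t(\pm\lambda)$ to obtain the last bound in (A.7). ∎

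**LEMMA 2.** $\Pr(\hat\jmath_i\notin J_i)\le Cn^{-2}$.

**Proof.** Drop $i$. With probability at least $1-Cn^{-2}$, for all intervals $\mathcal I$ of sample indices and all $b,b'\in\mathcal B$,

$$\Big|\sum_{t\in\mathcal I}\{D_t(b)-D_t(b')-\bar D(b)+\bar D(b')\}\Big|\le n^\gamma|\mathcal I|^{1/2}(\|b-b'\|+n^{-1}).\tag{A.8}$$

Indeed, for fixed $\mathcal I,b,b'$, the Marcinkiewicz–Zygmund inequality bounds the probability of exceeding $n^\gamma|\mathcal I|^{1/2}\|b-b'\|$ by $C_sn^{-\gamma s}$ for every $s\ge2$. Take a union bound over intervals and over pairs in an $n^{-3}$-net of $\mathcal B$. Passing from the net to $\mathcal B$ adds $O(n^{-2})$ on the event $\sum_tL_t\le Cn$, whose complement has probability $O(n^{-2})$.

Assume (A.8). The true and estimated dates split the sample into consecutive intervals $\mathcal I_1,\mathcal I_2,\mathcal I_3$, the middle one possibly empty. On these, the fitted coefficient minus the true one equals $b_1=\hat\beta_1-\beta_{10}$, $b_2\in\{\lambda+b_1,-\lambda+b_3\}$, and $b_3=\hat\beta_2-\beta_{20}$, respectively. Minimality gives $\sum_l\sum_{t\in\mathcal I_l}D_t(b_l)\le0$. By (A.6), (A.8), and the Cauchy–Schwarz inequality,

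$$\sum_l|\mathcal I_l|\,\|b_l\|^2\le Cn^{2\gamma}.$$

Since $|\mathcal I_1|,|\mathcal I_3|\ge cn$, it follows that $\|b_1\|+\|b_3\|\le Cn^{\gamma-1/2}\le Cn^{-3\gamma}\delta$. Hence $\|b_2\|\ge\delta/2$ and $|\hat\jmath|\le Cn^{2\gamma}\delta^{-2}=o(n)$.

Now hold the coefficients at their estimates. Moving the break to the right across $t\ge1$ changes (2) by $D_t(\lambda+b_1)-D_t(b_3)$. Moving it to the left across $t\le0$ changes (2) by $D_t(-\lambda+b_3)-D_t(b_1)$. By (A.6) and (A.8), the change over $s$ consecutive observations, divided by $\delta\sigma$, differs from the corresponding increment of $e_i'S$ by at most

$$C\delta^{-1}\big(n^{2\gamma-1/2}\sqrt s+n^{\gamma-1/2}\delta s\big)\le Cn^{-2\gamma}(\sqrt s+\delta s)\le G(s).$$

Thus $e_i'(S_l-S_{\hat\jmath})\ge-G(|l-\hat\jmath|)$ for every $l$ with $(k_0+l)/n\in\Pi$. In particular, $e_i'S_{\hat\jmath}\le G(|\hat\jmath|)$.

Every other $l$ has $|l|\ge cn$, and so $|l-\hat\jmath|\ge|\hat\jmath|$. It is therefore enough that $e_i'S_l\ge0$ for all such $l$. By Lemma 1, $\Pr(e_i'S_l<0)\le C_s(\delta^2|l|)^{-s}$ for every $s$. For large $s$, the sum over $|l|\ge cn$ is $O(n^{-2})$. ∎

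In the next two lemmas, $Q$ is a walk of any order, and

$$F_N(x)=\sqrt N(\|x\|+\sqrt N)^{p-1},\qquad\alpha(N)=N^{-1/12}+\delta\sqrt N+\delta^\gamma.$$

**LEMMA 3.** *Let $x\in K$ and $1\le N\le\delta^{-2}$.*

*(i) $|E_x[u(Q_N);T>N]-u(x)|\le C\alpha(N)F_N(x)$.*

*(ii) There exist $C_1$ and a power of two $N_0$ such that, if $N\ge N_0$,*

$$E_x[F_{2N}(Q_N);T>N]\le\tfrac12F_N(x)+C_1u(x).$$

**Proof of (i).** Extend the angular factor of $u$ smoothly to the whole circle. Then $\|\nabla^lu(y)\|\le C\|y\|^{p-l}$ for $l\le3$ and $y\ne0$, and

$$|u(y)-u(y')|\le C\|y-y'\|(\|y\|+\|y'\|)^{p-1}.\tag{A.9}$$

The remainder in the second-order expansion of $u(y+z)$ about $y$ is at most $C\|y\|^{p-3}\|z\|^3$. For $\|z\|\le\|y\|/2$ this is Taylor's theorem, and otherwise each term separately obeys the bound. Since $u$ is harmonic in $K$, for $y\in K$ with $\|y\|\ge1$,

$$|Eu(y+\zeta_t)-u(y)|\le C\big(\|m_t\|\|y\|^{p-1}+\delta^{1/2}\|y\|^{p-2}+\|y\|^{p-3}\big).\tag{A.10}$$

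Put $s=N^{1/3}$, $Q^*=\max_{t\le N}\|Q_t\|$, and $\zeta^*=\max_{t\le N}\|\zeta_t\|$. We have $\sum_{t\le N}\|m_t\|\le C(\delta\sqrt N+\delta^\gamma)\sqrt N$. The $L_4$ norms of $Q^*$ and $\zeta^*$ are at most $C(\|x\|+\sqrt N)$ and $CN^{1/4}$.

On $\{T\ge t\}$, the point $y=Q_{t-1}+se$ lies in $K$ and has norm at least $s$. Summing (A.10) gives

$$|E_xu(Q_{N\wedge T}+se)-u(x+se)|\le C\big\{(\delta\sqrt N+\delta^\gamma)F_N(x)+\delta^{1/2}Ns^{p-2}+Ns^{p-3}\big\}.$$

As $\delta^{1/2}\le N^{-1/4}$, $p>1$, and $F_N(x)\ge N^{p/2}$, each of the last two terms is at most $N^{-1/12}F_N(x)$.

On $\{T\le N\}$, the point $Q_T$ is within $\zeta^*$ of a point of $\partial K$ of norm at most $Q^*$, where $u$ vanishes. By (A.9),

$$E_x[|u(Q_T+se)|;T\le N]\le CE[(s+\zeta^*)(s+Q^*)^{p-1}]\le CN^{-1/6}F_N(x).$$

By (A.9) again, removing the shift $se$ at time zero, and at time $N$ on $\{T>N\}$, produces errors with the same bound. ∎

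**Proof of (ii).** By the Cauchy–Schwarz inequality, the left side is at most $CF_N(x)\Pr_x(T>N)^{1/2}$.

Suppose $\Delta(x)\le\varepsilon\sqrt N$, say $e_1'x\le\varepsilon\sqrt N$, and put $N'=\lceil\varepsilon N\rceil$. For large $N$, survival requires

$$\min_{t\le N'}e_1'\sum_{l\le t}(\zeta_l-m_l)\ge-C(\sqrt\varepsilon+\delta^\gamma)\sqrt{N'}.$$

Along any sequence of walks with $N\to\infty$, and hence $\delta\to0$, the functional central limit theorem for triangular arrays bounds the upper limit of this probability by $C\sqrt\varepsilon$. Choosing $\varepsilon$ small and then $N_0$ large gives the bound $F_N(x)/2$.

If instead $\Delta(x)>\varepsilon\sqrt N$, then $F_N(x)\le C_\varepsilon u(x)$. ∎

**LEMMA 4.** *Let $H(N)=E_x[u(Q_N);T>N]$ and $B(N)=E_x[\|Q_N\|^2;T>N]$. For $1\le N\le\delta^{-2}$,*

$$\Pr{}_x(T>N)\le C(1+\|x\|)^pN^{-p/2},\qquad B(N)\le C\{\|x\|^2+(1+\|x\|)^pN^{1-p/2}\}.\tag{A.11}$$

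*For powers of two $N_0\le N'\le N\le\delta^{-2}$,*

$$|H(N)-H(N')|\le C(1+\|x\|)^p\{(N')^{-1/12}+\delta\sqrt N+\delta^\gamma\log(1/\delta)\}.\tag{A.12}$$

**Proof.** Put $M(N)=E_x[F_N(Q_N);T>N]$. For $N_0\le N\le\delta^{-2}$, the Markov property and Lemma 3 give

$$|H(2N)-H(N)|\le C\alpha(N)M(N),\qquad M(2N)\le\tfrac12M(N)+C_1H(N).$$

Doubling $N$ therefore multiplies $\max\{H(N),M(N)/(2C_1)\}$ by at most $1+C\alpha(N)$. The sum of $\alpha(N)$ over powers of two up to $\delta^{-2}$ is bounded. Hence $H(N)+M(N)\le C(1+\|x\|)^p$ along these powers.

Summing the first recursion proves (A.12). The probability bound follows from $F_N\ge N^{p/2}$ and the monotonicity of $\Pr_x(T>N)$ in $N$.

Finally, $2m_t'Q_{t-1}\le\|m_t\|^2\|Q_{t-1}\|^2+1$, so

$$B(t)\le(1+\|m_t\|^2)B(t-1)+C\Pr{}_x(T>t-1).$$

Since $\sum_{t\le\delta^{-2}}\|m_t\|^2\le C$ and $p<2$, iteration gives the bound for $B(N)$. ∎

**LEMMA 5.** *(i) For walks of order $j$, $\Pr_x(T=\infty)-h_{\delta^2j}(\delta x)\to0$ as $\delta\to0$, uniformly for bounded $\delta^2j$ and $\delta x$. The function $h_v(y)$ is nonincreasing in $v$ and positive for $y$ in the interior of $K$.*

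*(ii) For each $v\ge0$, $h_v(y)/u(y)\to g(v)$ as $y\to0$ in the interior of $K$. The function $g$ is positive, nonincreasing, and continuous on $(0,\infty)$.*

**Proof of (i).** Let $\delta^2j\to v$ and $\delta x\to y$. On each interval $[0,\Lambda]$, the process $\delta Q_{\lfloor s/\delta^2\rfloor}$ converges weakly to the process defining $h_v(y)$. The minimum of each projection of the limit has no atoms, so the probabilities of staying in $K$ on this interval converge.

For large $\Lambda$ and $t\ge\Lambda\delta^{-2}$, we have $Ee_i'Q_t\ge c\delta t$. The Hájek–Rényi inequality bounds the probability of being outside $K$ at any such time by $C/\Lambda$, and likewise for the limit. Hence $\Pr_x(T=\infty)\to h_v(y)$. The same argument shows that $h$ is jointly continuous, so the convergence is locally uniform.

Monotonicity holds pathwise, since $\mu\in K$ and $|s-v|-v$ is nonincreasing in $v$. For positivity, a path started in the interior can reach an arbitrarily deep point of $K$ at time $v+1$ without exiting, after which its drift points into $K$. ∎

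**Proof of (ii).** The transition density of Brownian motion killed on leaving the wedge is (Carslaw and Jaeger, 1959)

$$k_v(y,z)=\frac{2}{\theta v}e^{-(\|y\|^2+\|z\|^2)/(2v)}\sum_{l\ge1}I_{lp}\Big(\frac{\|y\|\|z\|}{v}\Big)\sin(lp\phi_y)\sin(lp\phi_z),$$

where $I_a$ is the modified Bessel function. Use $|\sin(lp\phi_y)|\le l\sin(p\phi_y)$ and

$$1\le I_a(w)\,\Gamma(a+1)\,(w/2)^{-a}\le e^w.$$

These show that, as $y\to0$,

$$\frac{k_v(y,z)}{u(y)}\to\frac{2^{1-p}}{\pi\Gamma(p)}v^{-p-1}u(z)e^{-\|z\|^2/(2v)}.$$

For $\|y\|\le1$, they also bound the ratio by $C_v\|z\|^p\exp\{-\|z\|^2/(2v)+2\|z\|/v\}$. For $v>0$, the Markov property and Girsanov's formula give

$$h_v(y)=\int_Kk_v(y,z)e^{-\mu'(z-y)-v\|\mu\|^2/2}h_0(z)\,dz,$$

and dominated convergence yields (4).

The same argument, applied at any time $t>0$ with drift $+\mu$, shows that $h_0(y)/u(y)$ converges to

$$\frac{2^{1-p}}{\pi\Gamma(p)}t^{-p-1}\int_Ku(z)h_0(z)e^{-\|z-t\mu\|^2/(2t)}\,dz.$$

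This quantity does not depend on $t$. As $t\to\infty$, the integral is asymptotic to $2\pi t^{p+1}u(\mu)$, which gives $g(0)$. Positivity and continuity follow from the formulas, and monotonicity from that of $h_v$. ∎

**LEMMA 6.** *Let $Q$ be a walk of order $j$.*

*(i) With $y=\delta(1+\|x\|)$, we have $\Pr_x(T=\infty)\le C(y^p+y^2)(1+\delta^2j)^{-2}$.*

*(ii) There exists $A_0$ such that $\Pr_{Ae}(T=\infty)\ge c(\delta A)^p$ whenever $A_0\le A\le\delta^{-1}$ and $j\le\delta^{-2}$.*

*(iii) Assume A4. Let $\delta\to0$, with either $j=0$ (put $v=0$) or $\delta^2j\to v\in(0,\infty)$. Suppose that, for one choice of sign, $\zeta_t$ converges in law to $\pm\eta_1$ for every fixed $t$. Then $V_\pm$ exists and is finite, and $\delta^{-p}\Pr_0(T=\infty)\to V_\pm g(v)$.*

**Proof of (i).** Put $N=\lfloor\delta^{-2}\rfloor$. For $j\le2\delta^{-2}$, use (A.11). Otherwise, $Ee_1'(Q_j-Q_N)\le-\mu_1\delta j/4$. Survival then requires $T>N$ and that either $\|Q_N\|$ or the centered value of $e_1'(Q_j-Q_N)$ be at least $\mu_1\delta j/8$. Independence and Markov's inequality, with second and fourth moments respectively, give

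$$\Pr{}_x(T=\infty)\le\frac{CB(N)}{(\delta j)^2}+\Pr{}_x(T>N)\frac{Cj^2}{(\delta j)^4}\le\frac{C(y^2+y^p)}{(\delta^2j)^2}.\qquad∎$$

**Proof of (ii).** Let $N$ be the largest power of two not exceeding $\varepsilon\delta^{-2}$, for a small fixed $\varepsilon$. Survival is monotone in $A$, so at the cost of a constant factor we may assume $A^2\le N$. Let $N'$ be the largest power of two not exceeding $A^2$. Lemma 3(i) at $N'$ and (A.12) give

$$H(N)\ge A^p\big\{u(e)-C\big(A^{-1/6}+\sqrt\varepsilon+\delta^\gamma\log(1/\delta)\big)\big\}\ge A^pu(e)/2,$$

provided $A_0$ is large and $\varepsilon$ is small.

By (A.11), the event $\|Q_N\|>\Lambda\sqrt N$ contributes at most $C\Lambda^{p-2}A^p$ to $H(N)$. The event $\{\|Q_N\|\le\Lambda\sqrt N,\ \Delta(Q_N)<\varepsilon'\sqrt N\}$ contributes at most $C\Lambda^{p-1}\varepsilon'A^p$. Choose $\Lambda$ large and then $\varepsilon'$ small, so that these total at most $A^pu(e)/4$. On the remaining event, $u(Q_N)\le(\Lambda\sqrt N)^p$. Therefore

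$$\Pr{}_{Ae}\big(T>N,\ Q_N\in\varepsilon'\sqrt N\,e+K\big)\ge c(\delta A)^p.$$

By Lemma 5(i) and monotonicity in the starting point, the conditional probability of surviving forever from there is bounded below. ∎

**Proof of (iii).** Let $H_\pm(N)$ be the expectation in (5). By A4, the projections $e_i'\Sigma_t$ have no atoms. Weak convergence and the fourth-moment bound thus give $H(N)\to H_\pm(N)$ for fixed $N$. Letting $\delta\to0$ in (A.12) shows that $H_\pm(N)$ is Cauchy along powers of two, so $V_\pm$ exists and is finite.

Now let $N$ be the largest power of two not exceeding $\varepsilon\delta^{-2}$. By (A.12),

$$\limsup_{\delta\to0}|H(N)-V_\pm|\le C\sqrt\varepsilon.\tag{A.13}$$

Put $v'=\delta^2(j-N)^+$ and fix $\varepsilon_1>0$. By Lemma 5, there is $y_0\in(0,1)$ such that, for all sufficiently small $\varepsilon$ and $\delta$,

$$|h_{v'}(y)-g(v)u(y)|\le\varepsilon_1u(y),\qquad y\in K,\ \|y\|\le y_0.\tag{A.14}$$

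For $v=0$ this is immediate, since $v'=0$. For $v>0$, bracket $v'$ between two fixed values close to $v$, and use the monotonicity of $h_v$ and the continuity of $g$.

By (A.11), the event $\{T>N,\ \|\delta Q_N\|>y_0\}$ has probability at most $C\delta^p\varepsilon^{1-p/2}y_0^{-2}$ and contributes at most $C\varepsilon^{1-p/2}y_0^{p-2}$ to $H(N)$. On the rest of $\{T>N\}$, Lemma 5(i) allows us to replace the conditional survival probability by $h_{v'}(\delta Q_N)$. For fixed $\varepsilon$, the resulting error is $o(1)\Pr_0(T>N)=o(\delta^p)$. By (A.14) and the homogeneity of $u$,

$$|\delta^{-p}\Pr{}_0(T=\infty)-g(v)H(N)|\le C\varepsilon_1+C\varepsilon^{1-p/2}y_0^{-2}+o(1).$$

Use (A.13), and let $\delta\to0$, then $\varepsilon\to0$, and finally $\varepsilon_1\to0$. ∎
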